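# How Unitarity Squares a Circuit After All

Claude

*Autonomous unpublished manuscript*

## Abstract

Squared probabilistic circuits pay a quadratic overhead for normalization. Loconte, Javaloy and Vergari remove it with *unitary* circuits, but their conversion to unitary weights turns a Hadamard layer of width $K$ into $K^2$ product units and $K^3$ weights. We show that both costs are optimal up to logarithmic factors. The hard instance is a random squared mixture of $K$ products over three categorical variables, which beats the uniform distribution by more than one bit of log-likelihood. A unitary circuit meeting their conditions for tractable marginals needs $\tilde\Omega(K^2)$ product units and size $\tilde\Omega(K^3)$ to recover any constant fraction of this gain. The bounds hold for every arrangement of Hadamard and Kronecker layers, structured or not, and for every choice of complex phases. The first also survives arbitrary pruning. Finally, we prove quadratic bounds for all unitary circuits, including those without tractable marginals.

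## 1 Introduction

A squared probabilistic circuit (PC) models a distribution $p(\mathbf x)=Z^{-1}|c(\mathbf x)|^2$, where $c$ is a network of sums and products with real or complex weights (Loconte et al., 2024). Born machines built from tensor networks (TNs) are a special case (Glasser et al., 2019). The usual way to compute $Z$ is to multiply $c$ by its conjugate, which squares the circuit size.

Loconte et al. (2026) avoid this step by extending the canonical forms of TNs to circuits. Their *unitary* circuits have orthonormal input functions and semi-unitary weights, and satisfy $Z=1$ by construction. They also show that semi-unitary weights can be enforced in polynomial time. However, the overhead being removed is itself polynomial, so the exponent of this conversion matters. Their algorithm replaces a Hadamard layer of width $K$ with a Kronecker layer of width $K^2$, followed by a $K\times K^2$ matrix.

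There are several ways one might hope to do better. One could prune the Kronecker layer, mix different variable partitions, or accept an approximation. Since only $|c|^2$ matters, one could also change the phase of $c$ at every point. *Can any of these make unitarity cheaper than squaring?* We show that in the worst case they cannot.

**Contributions.** **(i)** We exhibit a squared mixture with $K$ components for which unitary circuits with tractable marginals need $\tilde\Omega(K^2)$ product units and size $\tilde\Omega(K^3)$. Below these thresholds they asymptotically predict no better than the uniform distribution, and a polylogarithmic factor above them they are exact (§3). **(ii)** On a tree that keeps independent copies of the mixture separate, the size bound adds up over the copies. This gives a constant gap in bits per dimension (§4). **(iii)** Quadratic bounds persist without the condition that makes marginals tractable (§5).

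To our knowledge, the best exponent implied by earlier work is $3/\omega\le 3/2$, where $\omega$ is the matrix multiplication exponent (App. B).

## 2 From Squared Mixtures to Unitary Circuits

All variables have finite domains, and inner products use the counting measure. We write $\|\cdot\|$ for the Euclidean norm of a function and for the operator norm of a matrix. The notation $\tilde\Omega$ hides polylogarithmic factors.

**Definition 1** (Tensorized circuit; Loconte et al., 2026). A circuit is an acyclic graph of *layers*. A layer is a vector of functions, called its *units*, over a set of variables, called its *scope*. Its *width* is its number of units.

- An *input layer* consists of functions of one variable.
- A *product layer* is the Hadamard or Kronecker product of two or more layers with disjoint scopes.
- A *sum layer* applies a complex matrix to the concatenation of one or more layers with equal scopes.

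Every layer lies below the output layer, which has one unit and full scope.

These circuits are smooth and decomposable by definition. The **size** $|c|$ is the number of edges between units, where a $K_1\times K_2$ weight matrix counts as $K_1K_2$ edges. To give credit for sparsity, we also *prune* $c$ by deleting the edges of weight zero and then the units that no longer reach the output. We write $\operatorname{nnz}(c)$ for the number of remaining edges and $\operatorname{prod}(c)$ for the number of remaining product units.

Loconte et al. (2026) introduce four conditions.

- **(U1)** For each variable, the units of all its input layers together form an orthonormal system.
- **(U2)** For each sum layer, there is a variable in its scope over which no two of its inputs have a common input layer below them.
- **(U3)** Every weight matrix has orthonormal rows.
- **(U4)** The requirement in (U2) holds for every variable in the scope.

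A circuit is **unitary** if it satisfies (U1–3). Their marginalization algorithm also requires (U4). The proof of their Thm. 2 gives the following fact.

**Fact 1.** *In a unitary circuit, the units of every layer are orthonormal. In particular, $|c|^2$ is a probability distribution.*

**Squared mixtures.** The simplest circuit with a Hadamard layer is a mixture $f=\sum_{k=1}^K A_k\otimes B_k\otimes C_k$ over three variables. It has $K$ product units and size $4K$, and its materialized square has size $O(K^2)$. Orthogonalizing it in the standard way gives the same costs as the conversion of Loconte et al. (2026, App. A.9).

**Proposition 1.** *For every nonzero such $f$, some circuit $c$ satisfying (U1–4) computes $f/\|f\|$ with $\operatorname{prod}(c)\le K^2+K$ and $|c|=O(K^3)$.*

All proofs are in App. A.

## 3 Tight Lower Bounds via Random Mixtures

Let $v$ be large, and set

$$\lambda=\ln v,\qquad K=\lceil v\lambda^{20}\rceil,\qquad \mathcal X=[v]^3,\qquad n=v^3 .$$

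Draw $A,B,C\in\{-1,1\}^{v\times K}$ with independent uniform entries, and define

$$F(x,y,z)=\frac1{\sqrt K}\sum_{k=1}^K A_{xk}B_{yk}C_{zk},\qquad p=\frac{F^2}{\|F\|^2}.\tag{1}$$

We say that an event holds *with high probability* (w.h.p.) if its probability over $A,B,C$ tends to one as $v\to\infty$. We evaluate a model $q$ by its **gain** in expected log-likelihood over the uniform distribution on $\mathcal X$:

$$\Gamma(q)=\sum_{\xi\in\mathcal X}p(\xi)\ln\big(n\,q(\xi)\big).$$

Thus $\mathrm{KL}(p\,\|\,q)=\Gamma(p)-\Gamma(q)$. App. A.2 shows that w.h.p. $\Gamma(p)=\kappa+o(1)$, where $\kappa=2-\gamma-\ln2\approx0.73$ and $\gamma$ is Euler's constant. This is about $1.05$ bits.

In this section and the next, the variables of the circuit may have any finite domains containing $[v]$, with $p=0$ outside $\mathcal X$. The circuit can therefore have far more than $K$ orthonormal input functions.

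**Theorem 1.** *W.h.p., every circuit $c$ satisfying (U1–4) and*

$$\operatorname{prod}(c)\le v^2/\lambda^{15}\qquad\text{or}\qquad |c|\le v^3/\lambda^{45}\tag{2}$$

*has $\Gamma(|c|^2)\le O(1/\lambda)$. Moreover, $|c|^2$ is at total variation distance more than $1/4$ from $p$.*

Since $v=\tilde\Omega(K)$, Theorem 1 matches both bounds of Proposition 1 up to logarithmic factors.

**Comparison with squaring.** Even after pruning, a useful unitary circuit is nearly as large as the materialized square of the mixture. With dense layers it is nearly as large as the full table of $v^3$ probabilities. Computing $Z$ for the mixture takes $O(vK^2)$ operations, including all inner products of input functions. A dense unitary circuit thus spends about as much on *each example* as the mixture spends on $Z$ *once per batch*.

**The role of (U3).** We can also compute $F$ from indicator input layers followed by three $K\times v$ sum layers. That circuit has size $O(K^2)$ and satisfies (U1), (U2) and (U4). Adding (U3) alone raises the required size to $\tilde\Omega(K^3)$.

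### 3.1 How to Rule Out Every Choice of Phases

The ranks of the matricizations of $F$ cannot explain Theorem 1, since they are at most $v$. A direct parameter count also fails. The target contains only $3vK$ random bits, whereas the circuits in (2) can have nearly $v^3$ free weights.

We show instead that all these circuits lie near a small family of linear subspaces, and we rule out one whole subspace at a time. For a univariate function $u$, let $\hat u\in\mathbb C^v$ be its restriction to $[v]$, and let $\beta(u)=\|\hat u\|^2$.

**Definition 2** (Thinness). A function $h$ of three variables is *thin* if $\|h\|\le1$ and, after permuting the variables,

$$h=\sum_{(i,j)\in E}u_i\otimes u'_j\otimes g_{ij},\qquad \sum_{(i,j)\in E}\beta(u_i)\beta(u'_j)\le 3v^2/\lambda^{15}.$$

Here $(u_i)$ and $(u'_j)$ are orthonormal systems and the $g_{ij}$ are arbitrary. We call the second sum the *mass* of $E$.

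**Lemma 1.** *A circuit satisfying (U1–4) and (2) computes a sum of at most six thin functions.*

The orthonormal systems in Definition 2 may be arbitrarily large. Random sampling replaces them by short lists of vectors, and the functions $g_{ij}$ need not be described at all.

**Lemma 2.** *There is a family of $\exp(O(v^2\lambda^{14}))$ subspaces of $\mathbb C^{\mathcal X}$, depending only on $v$ and each of dimension at most $3n/\lambda^{12}$, such that the restriction to $\mathcal X$ of any thin function is within distance $\sqrt3\,\lambda^{-3/2}$ of one of them.*

The main step is to show that no function near these subspaces can favor the points where $F^2$ is large, except through a few high peaks.

**Lemma 3.** *Fix a family of at most $\exp(v^2\lambda^{15})$ subspaces of $\mathbb C^{\mathcal X}$, each of dimension at most $n/\lambda^{11}$. W.h.p., every $h\in\mathbb C^{\mathcal X}$ with $\|h\|\le1$ that is within distance $11\lambda^{-3/2}$ of one of them satisfies*

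$$\sum_{\xi\in\mathcal X}F(\xi)^2\min\{|h(\xi)|^2,\lambda^2/n\}\le1+O(1/\lambda).\tag{3}$$

The left side of (3) ignores the phases of $h$. It is close to $1$ for the uniform distribution and close to $3$ for $p$. App. A.6 derives Theorem 1 from these lemmas.

## 4 From Three Variables to Many

Consider $d$ independent triples, each distributed as $p$. This distribution is the normalized square of a circuit with Hadamard layers, $O(dK)$ edges and $O(dK^2)$ parameters including its input functions. It gains about $0.35$ bits per variable over the uniform distribution.

Call a circuit *tree-shaped* if every sum layer has a single input. Tree TNs have this form, as do the structured circuits in the experiments of Loconte et al. (2026).

**Theorem 2.** *W.h.p., the following holds for all $d$. If $c$ is a tree-shaped unitary circuit in which each of the $d$ triples is the scope of some layer, then*

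$$\frac1d\,\mathbb E_{p^{\otimes d}}\ln\big(n^d|c|^2\big)\le\frac{2\lambda^{45}|c|}{d\,v^3}+O(\lambda^{-1/2}).$$

Recovering any constant fraction of the gain therefore needs size $\tilde\Omega(dK^3)$, however the upper layers couple the triples. Applying Proposition 1 to each triple shows that this is tight.

## 5 A Quadratic Bound for All Unitary Circuits

Without (U4), a circuit can share layers. It can also branch on one variable and use different bases for the other variables in each branch. The decomposition behind Lemma 1 is then unavailable, but the cost remains at least quadratic.

**Theorem 3.** *Let the three variables have domain $[v]$. W.h.p., every circuit $c$ satisfying (U1–3) has the following properties.*

*(a) If $\operatorname{nnz}(c)\le v^2$, then the conclusions of Theorem 1 hold.*

*(b) If $\operatorname{prod}(c)\le v^2/\lambda^{25}$, then $|\langle c,F\rangle|=O(\lambda^{-2})\,\|F\|$.*

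Part (a) follows from Lemma 3 and a parameter count. Part (b) allows any number of sum units and weights, and needs a separate argument. In the bases given by (U1), condition (U2) splits the circuit into pieces supported on disjoint boxes. We bound how much of $F$ a few products can capture inside a box, uniformly over all boxes and all further changes of basis within them.

## 6 Conclusion and Future Work

For squared mixtures, unitarity is in the worst case at least as expensive as the squaring it avoids, up to logarithmic factors. Among circuits satisfying (U1–4), the known conversion is optimal in both product units and size, even if we only ask to beat the uniform distribution by a constant. Our bounds are asymptotic and their logarithmic factors are not optimized. They are compatible with the good performance of unitary circuits on images.

Several questions remain. The cubic bound assumes (U4) and dense sum layers, so it does not exclude savings from long products of sparse unitary matrices. Theorem 3(b) concerns the amplitude $F$, and we do not know whether it holds for the distribution $p$. Theorem 2 requires the tree to respect the triples. Continuous variables are not covered.

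## References

- F. Arute et al. Quantum supremacy using a programmable superconducting processor. *Nature*, 2019.
- G. Aubrun and C. Lancien. Locally restricted measurements on a multipartite quantum system: data hiding is generic. *Quantum Inf. Comput.*, 2015.
- G. Aubrun and C. Lancien. Zonoids and sparsification of quantum measurements. *Positivity*, 2016.
- A. Bandeira, K. Lucca, P. Nizić-Nikolac and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468, 2024.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- H. Chen and T. Barthel. Tensor network states with low-rank tensors. arXiv:2205.15296, 2022.
- H. Derksen. On the nuclear norm and the singular value decomposition of tensors. *Found. Comput. Math.*, 2016.
- D. DiVincenzo, M. Horodecki, D. Leung, J. Smolin and B. Terhal. Locking classical correlations in quantum states. *Phys. Rev. Lett.*, 2004.
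- O. Fawzi, P. Hayden and P. Sen. From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking. *J. ACM*, 2013.
- I. Glasser, R. Sweke, N. Pancotti, J. Eisert and J. I. Cirac. Expressive power of tensor-network factorizations for probabilistic modeling. *NeurIPS*, 2019.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- J. Gonçalves and P. Zuidberg Dos Martires. Mapping the succinctness of non-monotone probabilistic circuits. arXiv:2612.18359, 2026.
- U. Haagerup and G. Pisier. Bounded linear operators between C\*-algebras. *Duke Math. J.*, 1993.
- T. Kolda. Orthogonal tensor decompositions. *SIAM J. Matrix Anal. Appl.*, 2001.
- J. Leland and Y. Choi. On the hardness of approximating distributions with tractable probabilistic models. arXiv:2506.01281, 2025.
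- L. Loconte, A. Sladek, S. Mengel, M. Trapp, A. Solin, N. Gillis and A. Vergari. Subtractive mixture models via squaring: representation and learning. *ICLR*, 2024.
- L. Loconte, S. Mengel and A. Vergari. Sum of squares circuits. *AAAI*, 2025.
- L. Loconte, A. Javaloy and A. Vergari. How to square tensor networks and circuits without squaring them. *ICLR*, 2026. arXiv:2512.17090.
- OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.
- R. Raz. Elusive functions and lower bounds for arithmetic circuits. *Theory of Computing*, 2010.
- J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

# Appendix

## A Proofs

**Conventions.** Throughout, $v$ is sufficiently large and implicit constants are absolute. We write $A_k,B_k,C_k$ for the columns of the matrices in (1), and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. We use the following published results.

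**(T1) Iterated noncommutative Khintchine inequality** (Haagerup and Pisier, 1993; Bandeira et al., 2024, Thm. 2.4). Let

$$Y=\sum_{i_1,\dots,i_r}\epsilon^{(1)}_{i_1}\cdots\epsilon^{(r)}_{i_r}M_{i_1\dots i_r},$$

where all $\epsilon^{(t)}_i$ are independent signs, or all are independent standard Gaussians. Suppose the index ranges and the dimensions of the fixed matrices $M_{i_1\dots i_r}$ are at most $D$. For $R\subseteq[r]$, the *flattening* with row indices $R$ is

$$\sum_{i_1,\dots,i_r}M_{i_1\dots i_r}\otimes\bigotimes_{t\in R}e_{i_t}\otimes\bigotimes_{t\notin R}e_{i_t}^\top .$$

Then $\mathbb E\|Y\|$ is at most $O_r((\ln D)^{r/2})$ times the largest norm of a flattening. The complex case follows by separating real and imaginary parts.

**(T2) Lipschitz concentration** (Boucheron et al., 2013, Thms. 6.10 and 5.6). A convex $\Lambda$-Lipschitz function of independent signs exceeds its mean by more than $t$ with probability at most $e^{-t^2/(8\Lambda^2)}$. The same holds for any $\Lambda$-Lipschitz function of independent standard Gaussians.

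**(T3) Matrix Bernstein inequality** (a special case of Tropp, 2015, Thm. 6.1.1). Let $Y$ be a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $R$, with $\|\mathbb EY\|\le2$. For $0<t\le1$, we have $\Pr(\|Y-\mathbb EY\|>t)\le2De^{-t^2/(5R)}$.

**(T4) Gaussian matrices** (Vershynin, 2018, Thm. 4.4.5). An $a\times b$ standard Gaussian matrix has norm $O(\sqrt a+\sqrt b+t)$ except with probability $O(e^{-t^2})$.

**(T5) Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). Any $s\ge m$ real polynomials of degree at most $D$ in $m$ variables take at most $(8eDs/m)^m$ sign patterns in $\{-,0,+\}^s$.

### A.1 Unitarizing a Mixture

*Proof of Proposition 1.* Take orthonormal bases of the spans of the $A_k$ and of the $B_k$ as input layers, and form their Kronecker product. The singular value decomposition between the first two variables and the third gives $f=\sum_s\sigma_s\,h_s\otimes g_s$, with at most $K$ terms.

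The $h_s$ are orthonormal and lie in the span of the Kronecker layer. Hence a sum layer with orthonormal rows and at most $K^3$ entries computes them. Take its Hadamard product with the input layer $(g_s)$, and apply the row $\sigma/\|\sigma\|$. Every sum layer has one input, so (U2) and (U4) hold. ∎

### A.2 From the Truncated Score to the Likelihood

Each $F(\xi)$ is a normalized sum of $K$ independent signs. These values are also pairwise independent. Indeed, suppose two points differ in their first coordinate. Given $B$ and $C$, the two values depend on different rows of $A$, and their laws do not depend on $B,C$. The other coordinates are symmetric.

Every fixed moment of $F(\xi)$ is bounded uniformly in $K$. The central limit theorem and Chebyshev's inequality therefore give, w.h.p.,

$$\sum F^2=(1+O(1/v))n,\qquad \sum F^4=(3+o(1))n,\qquad \sum F^6=(15+o(1))n.\tag{4}$$

They also give $\sum F^2\ln F^2=(\kappa+o(1))n$, since $\mathbb E[g^2\ln g^2]=\kappa$ for a standard real Gaussian $g$. Hence $\Gamma(p)=\kappa+o(1)$. By Hoeffding's inequality and a union bound, w.h.p.

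$$\max_\xi|F(\xi)|\le3\sqrt\lambda.\tag{5}$$

**Lemma A.1.** *Assume (4) and (5). Let $q$ be a distribution with $\sum_{\mathcal X}F^2\min\{q,M/n\}\le1+O(1/\lambda)$. Then $\Gamma(q)\le O(1/\lambda+M^{-1/2})$. If $M=\lambda^2$, then the total variation distance between $p$ and $q$ is at least $4/15-o(1)$.*

*Proof.* Put $\tilde q=\min\{q,M/n\}$. Since $\max\{\ln t,0\}\le\sqrt t$, we have $\ln(nq)\le\ln(n\tilde q)+\sqrt{nq/M}$. Jensen's inequality, Cauchy–Schwarz and (4) give

$$\Gamma(q)\le\ln\Big(n\sum p\tilde q\Big)+\Big(\frac nM\sum p^2\Big)^{1/2}\le O(1/\lambda)+O(M^{-1/2}).$$

Now let $M=\lambda^2$. By (4) and (5) we have $p\le M/n$, so $(p-\tilde q)_+=(p-q)_+$. Therefore

$$2-o(1)\le\sum F^2(p-\tilde q)\le\sum F^2(p-q)_+\le\Big(\sum F^4p\Big)^{1/2}\Big(\sum(p-q)_+\Big)^{1/2}.$$

The last two sums are $15+o(1)$ and the total variation distance. ∎

### A.3 Small Unitary Circuits Are Sums of Thin Functions

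Call a layer a *leaf* if it is univariate and feeds a product layer. Call a product layer *lowest* if all its inputs are leaves. With three variables, a product layer has at most one input that is not a leaf. The output is therefore linear in the units of the lowest layers, and

$$c=\sum_{\rho\text{ lowest}}c_\rho,\tag{6}$$

where $c_\rho$ is the output when all other lowest layers are replaced by zero.

Also, any orthonormal system $(u_i)$ satisfies

$$\sum_i\hat u_i\hat u_i^\dagger\preceq\mathrm{Id}_v,\qquad \sum_i\beta(u_i)\le v,\tag{7}$$

because the first sum is a principal submatrix of an orthogonal projection.

*Proof of Lemma 1.* Put $\eta=\lambda^{-15}$. The layers form a tree. Otherwise, two paths from the output to the same layer would separate at a product layer, contradicting disjointness of scopes, or at a sum layer, contradicting (U4).

Distinct leaves thus have disjoint sets of input layers below them. By (U1) and Fact 1, the units of all leaves over one variable form a single orthonormal system.

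**Case 1: $\operatorname{prod}(c)\le\eta v^2$.** Expand $c$ in products of three leaf units. Each product unit of a lowest layer that survives pruning determines a pair of leaf units, namely its first two inputs. Every triple with nonzero coefficient contains such a pair.

Assign each triple to one of these pairs, and group the terms by the two variables of the pair. The three resulting functions are orthogonal, so each has norm at most one. Each uses at most $\eta v^2$ pairs. Since $\beta\le1$ on leaf units, all three are thin.

**Case 2: $|c|\le\eta^3v^3$.** Any two lowest layers share a variable and use different leaves over it. Hence the $c_\rho$ are orthogonal, and every partial sum of (6) has norm at most one.

For a leaf $\ell$, let $\beta(\ell)$ be the sum of $\beta$ over its units. This is at most the width of $\ell$, and (7) gives $\sum_\ell\beta(\ell)\le3v$. Call $\rho$ *narrow* in the following three situations. In each, we specify a set of pairs that expresses $c_\rho$ as in Definition 2.

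1. *$\rho$ is a Hadamard layer.* Take the matching between two of its inputs $\ell,\ell'$. Its mass is at most $\beta(\ell)$.
2. *$\rho$ is a Kronecker layer with an input $\ell'$ such that $\beta(\ell')\le\eta v$.* Take all pairs between $\ell'$ and another input $\ell$. Their mass is at most $\eta v\,\beta(\ell)$.
3. *$\rho$ feeds a Hadamard layer,* whose other input is then a leaf $\ell$. Each unit of $\ell$ multiplies exactly one unit of $\rho$, and hence exactly one unit of the first input of $\rho$. These pairs have mass at most $\beta(\ell)$.

Different narrow layers are charged to different leaves $\ell$. Since $\eta v\ge1$, the total mass is at most $3\eta v^2$. Grouping by pairs of variables writes the narrow part of (6) as three thin functions.

Every remaining $\rho$ is a Kronecker layer whose inputs all have width above $\eta v$. It cannot have three inputs, by the size bound. So it has two inputs and width $w_\rho>\eta^2v^2$. Its parent is either a sum layer with $t_\rho$ rows, or a Kronecker product with a leaf of width $t_\rho$.

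In both cases $c_\rho=\sum_{s\le t_\rho}h_s\otimes g_s$, where the $g_s$ are functions of the variable outside the scope of $\rho$. Also, $t_\rho w_\rho$ edges leave $\rho$. It follows that

$$\sum_\rho t_\rho\le\frac{|c|}{\eta^2v^2}\le\eta v.$$

Group these layers by their outside variable. Within a group, the $g_s$ span a space of dimension at most $\eta v$. Pair an orthonormal basis of this space with the full indicator basis of another variable. By (7), the mass is at most $\eta v^2$. This gives three more thin functions. ∎

### A.4 Covering Thin Functions with Few Subspaces

*Proof of Lemma 2.* Put $\delta=\lambda^{-3}$ and $m=\lceil270\,v\lambda^7\rceil$. Given a thin function, let $R$ be the matrix with columns $\hat u_i\otimes\hat u'_j$ for $(i,j)\in E$, and let $Q=RR^\dagger$. The trace of $Q$ is the mass of $E$.

The restriction of the function to $\mathcal X$, viewed as a $v^2\times v$ matrix, equals $RT$, where $T$ has rows $\hat g_{ij}$. Orthonormality gives $\|T\|_{\mathrm F}\le1$.

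**Sampling.** Let $h_i\in\mathbb C^v$ satisfy $\sum_ih_ih_i^\dagger\preceq\mathrm{Id}$, and let $0\preceq Y_i\preceq2\,\mathrm{Id}_v$. We claim that there are indices $i_1,\dots,i_m$ and vectors $\tilde h_s$ of norm at most one with

$$\Big\|\sum_{s}\tilde h_s\tilde h_s^\dagger\otimes Y_{i_s}-\sum_ih_ih_i^\dagger\otimes Y_i\Big\|\le\frac\delta3,\qquad \sum_s\tilde h_s\tilde h_s^\dagger\preceq2\,\mathrm{Id}.$$

Let $b=\sum_i\|h_i\|^2\le v$, which we may assume is positive. Draw each $i_s$ independently with probabilities $\|h_i\|^2/b$, and set $\tilde h_s=\sqrt{b/m}\,h_{i_s}/\|h_{i_s}\|$. The two random sums have means $\sum_ih_ih_i^\dagger\otimes Y_i$ and $\sum_ih_ih_i^\dagger$, both of norm at most two. Their summands have norm at most $2v/m$. By (T3), each deviates by more than $\delta/3$ with probability at most $2v^2e^{-\delta^2m/(90v)}\le2/v$. This proves the claim.

**A short description of $Q$.** Apply the claim with $h_i=\hat u_i$ and $Y_i=\sum_{j:(i,j)\in E}\hat u'_j\hat u_j'^\dagger$, as (7) permits. The result can be written as

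$$\sum_jY'_j\otimes\hat u'_j\hat u_j'^\dagger,\qquad Y'_j=\sum_{s:(i_s,j)\in E}\tilde h_s\tilde h_s^\dagger\preceq2\,\mathrm{Id}.$$

Apply the claim again to the second factor. Then $Q$ is within $2\delta/3$ of

$$\sum_{(s,t)\in E'}\tilde h_s\tilde h_s^\dagger\otimes\tilde h'_t\tilde h_t'^\dagger\qquad\text{for some }E'\subseteq[m]^2 .$$

Round the real and imaginary parts of these $2m$ vectors to multiples of $v^{-4}$. This changes the matrix by $O(m^2v^{-7/2})\le\delta/3$. We obtain $\tilde Q$ with $\|Q-\tilde Q\|\le\delta$, and the number of possible $\tilde Q$ is at most

$$2^{m^2}(3v^4)^{4mv}=\exp(O(v^2\lambda^{14})).$$

**The subspace.** Let $S$ be spanned by the eigenvectors of $\tilde Q$ with eigenvalue above $2\delta$, and let $P$ project onto $S$. Then

$$\delta\dim S\le\operatorname{tr}(PQ)\le3v^2/\lambda^{15},\qquad \|(\mathrm{Id}-P)R\|^2=\|(\mathrm{Id}-P)Q(\mathrm{Id}-P)\|\le3\delta.$$

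So $RT$ is within $\sqrt{3\delta}$ of $S\otimes\mathbb C^v$, which has dimension at most $3n/\lambda^{12}$. Take all subspaces obtained in this way, for every ordering of the variables. ∎

### A.5 The Random Mixture Avoids Small Subspaces

For $h\in\mathbb C^{\mathcal X}$, let $[h]=\min\{|h|,\lambda/\sqrt n\}$ pointwise. For a subspace $V$, define

$$\Psi_V(F)=\sup_{h\in V,\ \|h\|\le1}\|F\cdot[h]\|.$$

This is a seminorm in $F$, and it is at most $\lambda\|F\|/\sqrt n$. We first bound its mean and then its upper tail.

**Lemma A.2.** *If $V$ is fixed and $\dim V\le n/\lambda^{11}$, then $\mathbb E\,\Psi_V(F)^2\le1+O(1/\lambda)$.*

*Proof.* Let $w_\xi$ be the projection of $e_\xi$ onto $V$. Then $\sum_\xi w_\xi w_\xi^\dagger\preceq\mathrm{Id}$ and $\sum_\xi\|w_\xi\|^2=\dim V$. Call $\xi$ *light* if $\|w_\xi\|\le\lambda^{-4}$. At most $n/\lambda^3$ points are not light.

For $h\in V$ we have $h(\xi)=w_\xi^\dagger h$. Hence

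$$\Psi_V(F)^2\le\frac{\lambda^2}n\sum_{\xi\text{ not light}}F(\xi)^2+1+\|M\|,\qquad M=\sum_{\xi\text{ light}}(F(\xi)^2-1)\,w_\xi w_\xi^\dagger.$$

The first term has mean at most $1/\lambda$. It remains to prove $\mathbb E\|M\|=O(1/\lambda)$.

**Decoupling.** The diagonal terms in the square of (1) sum to exactly one. For a uniformly random $S\subseteq[K]$, we therefore have $M=4\,\mathbb E_SM_S$, where

$$M_S=\frac1K\sum_{\xi=(x,y,z)\text{ light}}\ \sum_{k\in S,\ l\notin S}A_{xk}B_{yk}C_{zk}\,A_{xl}B_{yl}C_{zl}\ w_\xi w_\xi^\dagger.$$

For fixed $S$, the six factors come from independent families of signs. So (T1) applies with $r=6$, and the six indices are $(x,k),(y,k),(z,k),(x,l),(y,l),(z,l)$.

**Flattenings.** Suppose that $a$ of the first three indices and $b$ of the last three are row indices. Up to reordering rows and columns, the flattening is $K^{-1}T_0\otimes T_1\otimes T_2$, with

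$$T_0=\sum_{\xi\text{ light}}(w_\xi\otimes e_{\sigma(\xi)})(w_\xi\otimes e_{\tau(\xi)})^\dagger,$$

$$T_1=\sum_{k\in S}e_k^{\otimes a}\big(e_k^{\otimes(3-a)}\big)^\top,\qquad T_2=\sum_{l\notin S}e_l^{\otimes b}\big(e_l^{\otimes(3-b)}\big)^\top.$$

Here $\sigma(\xi)$ and $\tau(\xi)$ list the coordinates of $\xi$ that occur in the row and column indices, respectively.

Write $T_0=W_\sigma W_\tau^\dagger$, where $W_\sigma$ has columns $w_\xi\otimes e_{\sigma(\xi)}$ for light $\xi$. The matrix $W_\sigma W_\sigma^\dagger$ is block diagonal, and each block is the sum of $w_\xi w_\xi^\dagger$ over one fiber of $\sigma$. Thus $\|W_\sigma\|\le1$ always, and $\|W_\sigma\|\le\lambda^{-4}$ if $\sigma$ is injective. The same holds for $\tau$. There are two cases.

- If $a,b\in\{1,2\}$, then $\|T_1\|,\|T_2\|\le1$. The flattening has norm at most $1/K$.
- Otherwise $x,y,z$ all occur on one side, so $\sigma$ or $\tau$ is injective. Since always $\|T_1\|,\|T_2\|\le\sqrt K$, the flattening has norm at most $\lambda^{-4}$.

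By (T1), $\mathbb E\|M_S\|=O(\lambda^3\cdot\lambda^{-4})$ for every $S$. Averaging over $S$ completes the proof. ∎

**Lemma A.3.** *There is an event $\mathcal E$ that holds w.h.p. and has the following property. For every fixed seminorm $\Psi\le\Lambda\|\cdot\|/\sqrt n$ and every $t>0$,*

$$\Pr\big(\mathcal E\text{ and }\Psi(F)>\mathbb E\Psi(F)+t\big)\le3\exp\Big(-\frac{t^2vK}{288\Lambda^2}\Big).$$

*Proof.* Let $\mathcal E$ be the event that the matrix with columns $B_k\otimes C_k$ has norm at most $2v$. Its Gram matrix is $v^2\mathrm{Id}+H$, where $H$ has zero diagonal and $H_{kl}=\langle B_k,B_l\rangle\langle C_k,C_l\rangle$ for $k\ne l$.

In $\mathbb E\operatorname{tr}H^4$, a closed walk on four distinct indices contributes $v^2$. At most $2K^3$ other walks contribute, and each gives at most $(3v^2)^2$ by Hölder's inequality. So

$$\mathbb E\operatorname{tr}H^4\le K^4v^2+18K^3v^4=o(v^8).$$

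By Markov's inequality, $\|H\|\le v^2$ w.h.p., which implies $\mathcal E$.

Write $F(A,B,C)$ for the trilinear map (1), and decompose

$$\Psi-\mathbb E\Psi=(\Psi-\mathbb E_A\Psi)+(\mathbb E_A\Psi-\mathbb E_{A,B}\Psi)+(\mathbb E_{A,B}\Psi-\mathbb E\Psi).$$

For $(B,C)\in\mathcal E$, the linear map $A\mapsto F$ has norm at most $2v/\sqrt K$. Hence $\Psi$ is convex and $2\Lambda/\sqrt{vK}$-Lipschitz in $A$.

For any sign matrix $C$ and any real matrix $\Delta$, we have $\mathbb E_A\|F(A,\Delta,C)\|^2=v^2\|\Delta\|_{\mathrm F}^2/K$. Hence $\mathbb E_A\Psi$ is convex and $\Lambda/\sqrt{vK}$-Lipschitz in $B$. The same calculation applies to $\mathbb E_{A,B}\Psi$ as a function of $C$. Apply (T2) to each of the three differences with deviation $t/3$. ∎

*Proof of Lemma 3.* Apply Lemma A.3 to $\Psi_V$ with $\Lambda=\lambda$ and $t=1/\lambda$. The bound is at most $3\exp(-v^2\lambda^{16}/288)$. A union bound and Lemma A.2 show that w.h.p. $\Psi_V(F)\le1+O(1/\lambda)$ for every $V$ in the family.

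Given $h$, let $h'$ be its projection onto a member $V$ at distance at most $11\lambda^{-3/2}$. Then $\|h'\|\le1$ and $|[h]-[h']|\le|h-h'|$ pointwise. By (5),

$$\|F\cdot[h]\|\le\Psi_V(F)+3\sqrt\lambda\cdot11\lambda^{-3/2}\le1+O(1/\lambda).$$

Squaring gives (3). ∎

### A.6 Lower Bounds for One and for Many Triples

*Proof of Theorem 1.* Form all sums of at most six subspaces from Lemma 2. There are $\exp(O(v^2\lambda^{14}))$ of them, each of dimension at most $18n/\lambda^{12}\le n/\lambda^{11}$. By Lemmas 1 and 2, the restriction of $c$ to $\mathcal X$ is within $6\sqrt3\,\lambda^{-3/2}<11\lambda^{-3/2}$ of one of them.

By Lemma 3, w.h.p. inequality (3) holds for all circuits in the theorem simultaneously. Apply Lemma A.1 with $M=\lambda^2$. ∎

*Proof of Theorem 2.* Work on the event of the preceding proof, together with $\Gamma(p)\le1$. We may assume that $|c|^2$ is positive on the support of $p^{\otimes d}$, since otherwise the gain is $-\infty$.

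Let $q_j$ be the conditional distribution of triple $j$ under $|c|^2$, given the earlier triples. By the chain rule and independence under $p^{\otimes d}$, the total gain is $\sum_j\mathbb E\,\Gamma(q_j)$.

Choose a layer $\ell_j$ whose scope is triple $j$. The sub-circuits rooted at these layers are disjoint, so at most $2\lambda^{45}|c|/v^3$ of them have size above $v^3/(2\lambda^{45})$. For these we use $\Gamma(q_j)\le\Gamma(p)\le1$.

Consider any other $j$, and fix the earlier triples. Since $c$ is tree-shaped, fixing the later triples as well leaves a function in the span of $\ell_j$. Thus $q_j$ is the diagonal of a positive semidefinite operator with trace one and range in that span. Diagonalizing it gives

$$q_j=\sum_s\mu_s|h_s|^2,$$

where $\mu$ is a probability vector and the $h_s$ are orthonormal functions in the span of $\ell_j$.

For independent signs $\epsilon_s$, let $h=\sum_s\epsilon_s\sqrt{\mu_s}\,h_s$. This is a unit vector in the same span. By Fact 1, it is computed by placing one row of unit norm on top of $\ell_j$. The resulting circuit satisfies (U1–4) and has at most twice the size of the sub-circuit. So every outcome $h$ satisfies (3).

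Pointwise, $\mathbb E|h|^2=q_j$ and $\mathbb E|h|^4\le3q_j^2$. For $t\ge0$, $\theta>0$ and $a\in[0,1]$, we have $\min\{t,\theta\}\ge at-(at)^2/(4\theta)$. Take $t=|h|^2$, $\theta=\lambda^2/n$ and $a=\min\{1,\lambda/(nq_j)\}$. This gives

$$\mathbb E\min\{|h|^2,\lambda^2/n\}\ge(1-1/\lambda)\min\{q_j,\lambda/n\}.$$

Average (3) over the signs and apply Lemma A.1 with $M=\lambda$. We obtain $\Gamma(q_j)\le O(\lambda^{-1/2})$. Summing over $j$ proves the theorem. ∎

### A.7 Lower Bounds Without (U4)

*Proof of Theorem 3(a).* By (U1) there are at most $3v$ input functions. There are $\exp(O(v^2\lambda))$ labeled graphs for a pruned circuit with at most $v^2$ edges. Fix one. Each value $c(\xi)$ is a polynomial of degree at most $v^2+3$ in at most $8v^2$ real parameters, namely the real and imaginary parts of the weights and input values.

Apply (T5) to $\operatorname{Re}c(\xi)-j/n$ and $\operatorname{Im}c(\xi)-j/n$, for $\xi\in\mathcal X$ and integers $|j|\le n$. There are $\exp(O(v^2\lambda))$ sign patterns. Two unit vectors with the same pattern are within distance $\sqrt{2/n}$.

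For each graph and each pattern attained by a unit vector, take the line through one such vector. Apply Lemma 3 to these lines, and then Lemma A.1. ∎

For part (b), put $N=v^2/\lambda^{25}$. Let $\mathcal C$ consist of the vectors of norm at most one that are sums of pieces supported on pairwise disjoint boxes in $\mathcal X$, subject to two requirements:

- Up to a permutation of the variables, the piece on a box $I\times J\times L$ is $\sum_{(i,j)\in E}u_i\otimes u'_j\otimes g_{ij}$, where $(u_i)\subset\mathbb C^I$ and $(u'_j)\subset\mathbb C^J$ are orthonormal and $g_{ij}\in\mathbb C^L$.
- The sum of $|E|$ over the boxes is at most $N$.

The permutation and the orthonormal systems may vary from box to box.

**Lemma A.4.** *If $c$ is unitary and $\operatorname{prod}(c)\le N$, then $(U_1\otimes U_2\otimes U_3)c\in\mathcal C$ for some unitary $v\times v$ matrices $U_1,U_2,U_3$.*

*Proof.* By (U1), the input functions of each variable extend to an orthonormal basis. Work in these bases and use (6). Say that the first two inputs of a lowest layer $\rho$ are over $X_1$ and $X_2$, and let $I,J$ index the input functions below them.

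Each path from the output to $\rho$ determines one leaf over $X_3$, which feeds either $\rho$ or another product layer on the path. Let $L$ index the input functions below any of these leaves. By Fact 1, $c_\rho$ has the required form on $I\times J\times L$, with at most one pair for each unit of $\rho$ that survives pruning.

Suppose a point lies in the boxes of two lowest layers. Take a path witnessing its membership in each box. The two paths separate at a sum layer, because a product layer has at most one input that is not a leaf. For every variable in the scope of that sum layer, both inputs have below them the input function indexed by the point. This contradicts (U2), so the boxes are disjoint. ∎

Define the seminorm $\Phi(f)=n^{-1/2}\sup_{h\in\mathcal C}|\langle h,f\rangle|$. Let $G$ be defined as in (1), but with independent standard complex Gaussian entries.

**Lemma A.5.** $\mathbb E\,\Phi(G)=O(\lambda^{-2})$.

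*Proof.* In this proof $A,B,C$ are Gaussian. With probability $1-O(1/v)$, the following statements hold under every permutation of the three matrices.

1. All entries of $A$ have modulus at most $2\sqrt\lambda$, and $\|A\|^2=O(K)$.
2. Any $v$ columns of $A$ form a matrix of squared norm $O(v\lambda)$.
3. For all $J,L\subseteq[v]$, the matrix with columns $B_k|_J\otimes C_k|_L$ has squared norm $O(\lambda^2(|J||L|+K))$.

The first two follow from Gaussian tails, (T4) and $\binom Kv\le e^{2v\lambda}$.

For the third, assume by symmetry that $1\le|L|\le|J|$, and condition on a matrix $C$ satisfying statement 1. The matrix in question is

$$\sum_{y\in J,\ k}B_{yk}\,(e_y\otimes C_k|_L)\,e_k^\top.$$

Its two flattenings have squared norms at most $\|C\|^2=O(K)$ and $4\lambda|J||L|$. By (T1), its expected norm is $O(\lambda\sqrt{|J||L|+K})$. Its norm is $2\sqrt{\lambda|L|}$-Lipschitz in $B$. By (T2), the norm exceeds its mean by a large constant times $\lambda\sqrt{|J||L|}$ with probability at most $v^{-4|J|}$. There are at most $v^{2j}$ such pairs with $|J|=j$, so a union bound proves statement 3.

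**One box.** Assume the three statements, and fix a box with its systems and its set $E$. For $\alpha\in\mathbb C^K$, let $M(\alpha)$ be the $J\times L$ submatrix of $K^{-1/2}B\operatorname{diag}(\alpha)C^\top$. Put $\alpha_i=(u_i^\dagger A_k)_k$. The projection of $G$ onto the span of the vectors $u_i\otimes u'_j\otimes e_z$, for $(i,j)\in E$ and $z\in L$, has squared norm

$$\sum_{(i,j)\in E}\|u_j'^\dagger M(\alpha_i)\|^2.\tag{8}$$

Split $\alpha_i=\alpha_i^++\alpha_i^-$, where $\alpha_i^+$ keeps the $v$ entries of largest modulus. Statement 2 gives $\|\alpha_i^+\|^2=O(v\lambda)$, and therefore $\|\alpha_i^-\|_\infty^2=O(\lambda)$. Statements 1 and 3 now give

$$\|M(\alpha_i^-)\|^2=O(K\lambda),\qquad \|M(\alpha_i^+)\|_{\mathrm F}^2=O\Big(\frac{\lambda^3v}K|J||L|+\lambda^3v\Big).$$

Use the first bound once per pair. By Bessel's inequality for $(u'_j)$, the second is needed only once per index $i$, and at most $\min\{|I|,|E|\}$ indices occur. Hence (8) is

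$$O\big(K\lambda|E|+\lambda^{-17}|I||J||L|\big).$$

**All boxes.** The boxes are disjoint, so their volumes sum to at most $n$. Each $h\in\mathcal C$ lies in the orthogonal sum of the corresponding spans. By Cauchy–Schwarz,

$$|\langle h,G\rangle|^2=O(K\lambda N+\lambda^{-17}n)=O(n/\lambda^4).$$

Finally, $\Phi(G)\le\|G\|/\sqrt n$ and $\mathbb E\|G\|^2=n$. The exceptional event therefore contributes only $O(v^{-1/2})$ to the mean. ∎

*Proof of Theorem 3(b).* Couple $F$ and $G$ by taking the signs of the real parts of the Gaussian entries. A standard complex Gaussian $g$ satisfies $\mathbb E[g\mid\operatorname{sgn}\operatorname{Re}g]=\pi^{-1/2}\operatorname{sgn}\operatorname{Re}g$. Hence $F=\pi^{3/2}\,\mathbb E[G\mid\text{signs}]$.

For a fixed $U=U_1\otimes U_2\otimes U_3$, the tensor $UG$ has the same law as $G$. Jensen's inequality and Lemma A.5 give $\mathbb E\,\Phi(UF)=O(\lambda^{-2})$.

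The triples of unitary matrices have a $1/v$-net in operator norm with $\exp(O(v^2\lambda))$ elements. Apply Lemma A.3 to $\Phi(U\,\cdot)$ for each element, with $\Lambda=1$ and $t=\lambda^{-2}$. W.h.p., $\Phi(UF)=O(\lambda^{-2})$ throughout the net.

Moving to an arbitrary triple changes $\Phi(UF)$ by at most $3\|F\|/(v\sqrt n)$, which is $O(1/v)$ by (4). Lemma A.4 completes the proof. ∎

## B Related Work

**The cost of orthogonality.** The closest work is Loconte et al. (2026), which supplies the model, Fact 1 and the upper bound that we match. It gives no lower bound on the size of the converted circuit. Chen and Barthel (2022) reduce the cost of TNs by giving their tensors low CP rank. Our results show that a canonical form can erase such savings.

Kolda (2001) compares several notions of orthogonal tensor rank. A polynomial gap follows from the tensor of $m\times m$ matrix multiplication, which has spectral norm one and squared Euclidean norm $m^3$ (Derksen, 2016). It needs $m^3$ mutually orthogonal products, although its rank is $m^{\omega+o(1)}$. This gives the exponent $3/\omega$ for product units. It is at least $4/3$ under the recently announced bound $\omega\le9/4$ (OpenAI, 2026), and it cannot exceed $3/2$. We reach the optimal exponent $2$ by using the particular form of orthogonality found in unitary circuits. We make no claim about arbitrary orthogonal decompositions.

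**Separations between PCs.** Glasser et al. (2019), Loconte et al. (2024, 2025) and Gonçalves and Zuidberg Dos Martires (2026) separate monotone, squared and more general models, largely through ranks of matrices across a cut of the variables. Leland and Choi (2025) separate decomposable from deterministic PCs under approximation. Unitarization preserves the ranks across all cuts, so these ranks do not detect its cost.

**Origins of the techniques.** The mechanism behind our bounds resembles the locking of classical correlations in quantum states (DiVincenzo et al., 2004): no orthonormal basis aligns with most vectors of a random overcomplete system. Splitting coefficients into large and flat parts, as in Lemma A.5, is a standard device closely related to uncertainty relations (Fawzi et al., 2013). Counting and sparsifying measurements, as in Lemma 2, follows ideas developed by Aubrun and Lancien (2015, 2016). The score (3) is a truncated linear cross-entropy (Arute et al., 2019). Proving lower bounds by showing that a family with few parameters avoids large structured sets is in the spirit of elusive functions (Raz, 2010). Here the avoidance holds for the modulus of the function, which is what turns it into a bound on the likelihood.
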